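# Limit Laws of Penalized Likelihood for Overfitted Skew-Laplace-Normal Mixtures

Claude

*Autonomous unpublished manuscript*

The skew-Laplace-normal density has a kink at its location parameter. We show that this kink governs likelihood inference whenever too many components are fitted. Suppose the data come from $p_0$ components with interior parameters, distinct locations and nonzero skewness. Fit $p>p_0$ components on any compact parameter set, with no penalty or with a penalty converging uniformly to a continuous function. We prove that the log-likelihood ratio diverges, and that after subtracting $(p-p_0)\log\log n$ it has an explicit Poisson–Gaussian limit. The surplus components lie at distances $n^{-U/3}$ from the true locations, with asymptotically independent uniform exponents $U$. Among boundedly many orders, a criterion charging $d_n=o(n)$ per component is consistent in probability exactly when $d_n-\log\log n\to\infty$. No test avoids the factor $\log\log n$. The results also hold for Laplace and asymmetric Laplace mixtures.

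**Keywords:** skew-Laplace-normal mixtures, likelihood ratio, order selection, extreme values, non-regularity

## INTRODUCTION

Finite mixtures with skewed components are a standard tool for clustering asymmetric data, and their number of components is rarely known. Many such models descend from the construction of Azzalini[1]. This article starts from the skew-Laplace-normal (SLN) density[2]

$$f(y;\theta)=\frac1\omega e^{-|y-\xi|/\omega}\,\Phi\Big(\alpha\frac{y-\xi}{\omega}\Big),\qquad \theta=(\xi,\omega,\alpha),\tag{1}$$

with location $\xi$, scale $\omega>0$ and skewness $\alpha$.

Let $\Gamma_p$ be the set of mixing distributions $G=\sum_{i=1}^pw_i\delta_{\vartheta_i}$ with $p$ listed components $\vartheta_i$ in a set $\Theta$. Zero weights are allowed. For an independent sample $Y_1,\dots,Y_n$ and a penalty $q_n$, put

$$f_G=\sum_{i=1}^p w_if(\cdot;\vartheta_i),\qquad l_n(G)=\sum_{k=1}^n\log f_G(Y_k),\qquad pl_n(G)=l_n(G)+\sum_{i=1}^pq_n(\vartheta_i).$$

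Wu and Yang[3], following work on normal and skew-normal mixtures[4,5], penalized small scales and large skewness. They studied consistency of the resulting estimator, including the case where $p$ exceeds the true order $p_0$. Consistency does not tell us how to choose $p$, or what the surplus components do. Both questions lead to the statistic

$$R_n(p)=\sup_{\Gamma_p}pl_n-\sup_{\Gamma_{p_0}}pl_n .$$

For smooth kernels on compact parameter sets, the likelihood ratio converges to a functional of a Gaussian process[6,7]. This theory needs identifiability and moment conditions, and the latter often fail[8]. Under such conditions, any divergent cost per component of order $o(n)$ selects the order consistently in probability[9], and $\log\log n$ is the minimal order for almost sure consistency[10]. The overfitted estimator has the classical $n^{-1/4}$ rate[11], and its weak limits were studied recently[12]. Divergence of the likelihood ratio is known for normal mixtures with unbounded means[13], with a Gumbel limit for one against two components[14].

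These results do not cover (1), which is not differentiable in $\xi$. For Laplace mixtures, Nguyen and Nguyen[15] proved the bound $R_n(p)=O_P(\log n)$ and deduced consistency for costs of larger order than $\log n$.

We find the limit law of $R_n(p)-(p-p_0)\log\log n$ for all $p>p_0$ and every compact $\Theta$. We assume interior true parameters, distinct true locations, nonzero true skewness and a convergent penalty. No moment condition on the ratios $f(\cdot;\theta)/f_{G_0}$ is imposed. Thus compactness does not prevent divergence when the kernel has a kink.

The mechanism is local. A component of weight $w$ at distance $t$ from a true location cuts a triangular notch of $L^2$ size $w|t|^{3/2}$ out of the density. Notches of very different widths are almost orthogonal, and all widths between $n^{-1/3}$ and $1$ are detectable. Each surplus component therefore chooses the best of about $\log n$ independent opportunities. The closest earlier idea that we know is the iterated-logarithm risk of convex piecewise linear regression, due to Shen, Han and Han[16]. The logarithmic change of scale goes back to Darling and Erdős[17].

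Section 2 contains the conditions and lemmas. Section 3 gives the limit laws, and Section 4 treats selection and testing of the order. All proofs are in the Appendix.

## PRELIMINARIES

### Technical Lemmas

Write $\theta=(\xi,\beta)$ and $z=y-\xi$. Throughout, the kernel is one of the following:

- the SLN density (1);
- the asymmetric Laplace density $\frac{\tau_1\tau_2}{\tau_1+\tau_2}\exp\{-\max(\tau_1z,-\tau_2z)\}$, with $\beta=(\tau_1,\tau_2)\in(0,\infty)^2$;
- the Laplace density with unknown scale $\beta$;
- the Laplace density with known scale, where $\beta$ is absent.

Each kernel equals an entire function $f^+$ of $z$ for $z\ge0$, and an entire function $f^-$ for $z\le0$. Its slope drops at $z=0$ by $\kappa(\theta)=\partial_z(f^--f^+)|_{z=0}>0$. For the SLN density, $\kappa=\omega^{-2}$.

The true mixing distribution is $G_0=\sum_{j=1}^{p_0}\pi_j\delta_{\theta_j}$, with all $\pi_j>0$. We assume:

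**Condition 1.** $\Theta$ is a compact subset of the kernel's parameter space, and each $\theta_j$ is an interior point.

**Condition 2.** The true locations $\xi_1,\dots,\xi_{p_0}$ are distinct.

**Condition 3.** For the SLN kernel, each true skewness is nonzero.

Without Condition 3 the overfitted model is not identifiable, since the densities with skewness $\alpha$ and $-\alpha$ average to the density with skewness $0$.

Let $f_0$, $F_0$ and $P$ be the true density, distribution function and law. The norm $\|\cdot\|$ and inner product are those of $L^2(P)$. Let $P_n$ be the empirical law and $F_n$ its distribution function, and put

$$\nu_n=\sqrt n(P_n-P),\qquad \lambda=\log\log n,\qquad I_0=[-A_0,A_0],\qquad A_0=1+\max_\Theta|\xi| .$$

Constants $C$ may depend on $G_0$, $\Theta$ and $p$. "With high probability" means with probability tending to one.

Set $\varpi=\{F_0(1-F_0)\}^{1/8}$ and $\|g\|_*=\sup\varpi|g|+\int\varpi\,|dg|$. Then $\|g\|\le C\|g\|_*$. The Chibisov–O'Reilly theorem[18] gives $\sup\sqrt n|F_n-F_0|/\varpi^2=O_P(1)$. Also $\max_k1/\varpi(Y_k)=O_P(n^{1/8})$. Using integration by parts, we obtain simultaneously for all $g,h$,

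$$|\nu_ng|\le O_P(1)\|g\|_*,\qquad|\nu_n(gh)|\le O_P(1)\|g\|_*\|h\|_*,\qquad\max_k|g(Y_k)|\le O_P(n^{1/8})\|g\|_* .\tag{2}$$

Fix a small $\varepsilon\in(0,1)$ such that the closed balls $B_j$ of radius $\varepsilon$ about $\theta_j$ lie in $\Theta$, and the true locations are more than $2\varepsilon$ apart. Let $f_j$, $\dot f_j$ and $\ddot f_j$ denote $f$, $\nabla_\theta f$ and $\nabla_\beta^2f$ at $\theta_j$. The second derivative is taken in $\beta$ only.

For $0<|t|\le\varepsilon$, let $\rho_t(z)=|t|-|z|$ for $z$ between $0$ and $t$, and $\rho_t(z)=0$ otherwise. The normalized notch is

$$e_{j,t}(y)=-\sqrt3\,|t|^{-3/2}\rho_t(y-\xi_j)\big/\sqrt{f_0(y)} .$$

Notches at different locations, or on different sides of one location, are orthogonal. For $tt'>0$, direct integration gives

$$\langle e_{j,t},e_{j,t'}\rangle=\varrho(\log(t/t')),\qquad\varrho(x)=\tfrac32e^{-|x|/2}-\tfrac12e^{-3|x|/2}.\tag{3}$$

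In particular, all inner products of notches are nonnegative. We also have

$$\|e_{j,t}\|_*\le C|t|^{-1/2},\qquad|\langle e_{j,t},g\rangle|\le C|t|^{1/2}\|g\|_* .\tag{4}$$

**Lemma 1.** The entries of $f_j/f_0$, $\dot f_j/f_0$ and $\ddot f_j/f_0$ have finite norm $\|\cdot\|_*$. Put $k_j=\kappa(\theta_j)/\sqrt{3f_0(\xi_j)}$ and $D(t,v)=|t|^{3/2}+|v|^2$. If $\varepsilon$ is small enough, then for $\theta=\theta_j+(t,v)\in B_j$,

$$\frac{f(\cdot;\theta)-f_j-(\theta-\theta_j)^\top\dot f_j}{f_0}=k_j|t|^{3/2}e_{j,t}+\frac{v^\top\ddot f_jv}{2f_0}+r_\theta,\qquad\|r_\theta\|_*\le CD(t,v)^{7/6}.$$

The notch term is read as zero when $t=0$.

A component in some $B_j$ is called *near* and is written $\vartheta_i=\theta_j+(t_i,v_i)$. The other components are *far*. Put $s_G=f_G/f_0-1$ and

$$a_j=G(B_j)-\pi_j,\qquad b_j=\sum_{\vartheta_i\in B_j}w_i(t_i,v_i),$$

$$N(G)=\sum_j(|a_j|+|b_j|)+\sum_{\rm near}w_iD(t_i,v_i)+\sum_{\rm far}w_i .$$

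This is modelled on the pseudodistance of Gassiat and van Handel[19], with exponent $3/2$ in place of $2$ for locations.

**Lemma 2.** (a) Let the $S_j$ be positive semidefinite. Take finitely many $u_i\ge0$ and $\vartheta_i\in\Theta\setminus\{\theta_1,\dots,\theta_{p_0}\}$, and any coefficients $a_j,b_j$. If

$$\sum_j\{a_jf_j+b_j^\top\dot f_j+\operatorname{tr}(S_j\ddot f_j)\}+\sum_iu_if(\cdot;\vartheta_i)=0$$

almost everywhere on $I_0$, then all $a_j,b_j,S_j,u_i$ vanish.

(b) For all $G\in\Gamma_p$, we have $N(G)\le C\|s_G1_{I_0}\|$.

The next lemma takes the place of the usual moment conditions. Define

$$\Lambda_n(A)=\sup_{\theta\in\Theta,\,w\ge0}\Big\{\sum_{|Y_k|>A}\log\Big(1+w\frac{f(Y_k;\theta)}{f_0(Y_k)}\Big)-nw\int_{|y|>A}f(y;\theta)\,dy\Big\}.$$

**Lemma 3.** For each sufficiently large fixed $A$, we have $\Lambda_n(A)\le\frac23\lambda$ with high probability.

Put $T=\frac13\log n$, and call $[\lambda^2,T-\lambda^2]$ the *middle zone*. Cut it into alternating *blocks* of length $\lambda^3$ and *gaps* of length $\lambda^2$. An incomplete last piece counts as a gap.

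**Lemma 4.** On a suitable probability space there are Gaussian processes $X_j$, depending on $n$, such that uniformly in $0<|t|\le\varepsilon$,

$$|t|^{3/2}|\nu_ne_{j,t}-X_j(t)|\le O_P(1)\,(t^2+|t|n^{-1/2}\log n).\tag{5}$$

The $2p_0$ processes $x\mapsto X_j(\pm e^{-x})$ are independent, centred and stationary, with covariance $\varrho$. Write $X$ for any one of them.

(a) On $x\le T$, $\max\frac12X^2\le\lambda+O_P(1)$. On a deterministic interval of length at most $\lambda^2$, $\max|X|=O_P(\sqrt{\log\lambda})$. For deterministic $x_0$, $\sup_{x\ge x_0}e^{-3(x-x_0)/2}|X(x)|=O_P(1)$.

(b) Fix $K$, and call $x$ *high* if $X(x)\ge\sqrt{2\lambda-K}$. With high probability no gap contains a high point, and no block contains two high points at distance at least $1$.

(c) Give each block $\mathcal B$, with left endpoint $x_{\mathcal B}$, the mark $\zeta_{\mathcal B}=\frac12(\max_{\mathcal B}X)_+^2-\lambda$. The $2p_0$ point processes $\{(x_{\mathcal B}/T,\zeta_{\mathcal B})\}$ converge on $[0,1]\times(-\infty,\infty]$ to independent Poisson processes with intensity $(4\sqrt3\,\pi)^{-1}e^{-z}\,du\,dz$. They are asymptotically independent of $(\nu_ng_1,\dots,\nu_ng_k)$ for any fixed $g_1,\dots,g_k\in L^2(P)$.

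### Choice of Penalties

**Condition 4.** There is a nonrandom continuous function $q$ with $\sup_\Theta|q_n-q|\to0$ in probability.

This includes the unpenalized likelihood. It also includes the penalty used in [3],

$$q_n(\theta)=-\mathsf a_n\Big(\frac{\hat\sigma^2}{\omega^2}+\log\frac{\omega^2}{\hat\sigma^2}\Big)-\mathsf b_n\{\alpha^2-\log(1+\alpha^2)\},$$

where $\hat\sigma^2$ is the sample variance, provided $\mathsf a_n$ and $\mathsf b_n$ have finite limits. The values $\mathsf a_n=1/n$ and $\mathsf b_n=0.05/\log n$ recommended in [5] give $q=0$.

## LIMIT LAWS OF THE PENALIZED MLE

### The Likelihood Ratio When $p>p_0$

The score space of the model with $p_0$ components is

$$\mathcal L=\Big\{\sum_j(a_jf_j+b_j^\top\dot f_j)/f_0:\ \sum_ja_j=0\Big\}.$$

For $S=(S_1,\dots,S_{p_0})$, put $g_S=\sum_j\operatorname{tr}(S_j\ddot f_j)/f_0$, and let $g_S^\perp$ be its part orthogonal to $\mathcal L$. Let $Z$ be a centred Gaussian process with $E\{Z(g)Z(h)\}=\langle g,h\rangle$. For nonnegative integers $\mathbf m=(m_1,\dots,m_{p_0})$, define

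$$V(\mathbf m)=\sup\Big\{Z(g_S^\perp)-\tfrac12\|g_S^\perp\|^2:\ S_j\succeq0,\ \operatorname{rank}S_j\le m_j\Big\}.$$

This is a function of a finite Gaussian vector, and it is zero when $\beta$ is absent.

For $j=1,\dots,p_0$, let $\zeta_{j1}>\zeta_{j2}>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $(2\sqrt3\,\pi)^{-1}e^{-z}dz$. These processes are independent of each other and of $Z$.

**Theorem 1.** Assume Conditions 1–4, and fix $m=p-p_0\ge1$. Then

$$R_n(p)-m\log\log n\ \xrightarrow{d}\ \max_{m_1+\dots+m_{p_0}=m}\Big[\sum_{j=1}^{p_0}\sum_{k=1}^{m_j}\{\zeta_{jk}+q(\theta_j)\}+V(\mathbf m)\Big].$$

Here $m_j$ counts the surplus components attached to the $j$th true component. Their locations produce the Poisson terms, and their remaining parameters produce $V$.

The limit does not depend on $\Theta$. For the Laplace kernel with known scale and $q=0$, it depends only on $p_0$ and $m$. It is then the sum of the $m$ largest points of a Poisson process with intensity $p_0(2\sqrt3\,\pi)^{-1}e^{-z}dz$. In that case,

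$$\Pr\{R_n(p_0+1)-\log\log n\le z\}\to\exp\Big(-\frac{p_0\,e^{-z}}{2\sqrt3\,\pi}\Big).$$

### The Estimator When $p>p_0$

**Theorem 2.** Under the assumptions of Theorem 1, let $\hat G\in\Gamma_p$ maximize $pl_n$ up to $o_P(1)$. Then $p_0$ of its components converge in probability, with their weights, to those of $G_0$. Each of the other $m$ components is within $o_P(1)$ of some $\theta_{j(i)}$.

List these $m$ components in uniformly random order, and write $|\hat\xi_i-\xi_{j(i)}|=n^{-U_{ni}/3}$. Then $(U_{n1},\dots,U_{nm})$ converges in distribution to independent uniform variables $(U_1,\dots,U_m)$ on $(0,1)$. Their weights satisfy

$$\hat w_i=\{1+o_P(1)\}\,\frac{\sqrt{6f_0(\xi_{j(i)})\log\log n}}{\kappa(\theta_{j(i)})}\;n^{-(1-U_{ni})/2}.$$

If $W_n$ is the first-order Wasserstein distance between the location marginals of $\hat G$ and $G_0$, then

$$\frac{\log W_n}{\log n}\ \xrightarrow{d}\ -\frac12+\frac16\max_{i\le m}U_i .$$

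So the distribution of locations is estimated at a random power of $n$, strictly between $n^{-1/2}$ and $n^{-1/3}$.

## SELECTION AND TESTING OF THE ORDER

Fix $\bar p>p_0$ and a deterministic cost $0\le d_n=o(n)$. Let $\hat p$ maximize $\sup_{\Gamma_p}pl_n-p\,d_n$ over $1\le p\le\bar p$.

**Theorem 3.** Assume Conditions 1–4. Then $\Pr(\hat p=p_0)\to1$ if and only if $d_n-\log\log n\to+\infty$. If $d_n-\log\log n\to-\infty$, then $\Pr(\hat p=\bar p)\to1$.

Thus BIC is consistent, while AIC selects the largest permitted order with high probability.

The iterated logarithm cannot be removed by using another statistic. Put $H^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2$ and

$$\mathcal A_n(c)=\Big\{G\in\Gamma_p:\ \inf_{G'\in\Gamma_{p_0}}H^2(G,G')\ge\frac{c\log\log n}{n}\Big\}.$$

**Theorem 4.** Assume Conditions 1–3, and let $0<c<(p-p_0)/2$. Every sequence of tests $\varphi_n\in[0,1]$ satisfies

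$$\limsup_{n\to\infty}\Big\{\inf_{G\in\mathcal A_n(c)}E_G\varphi_n-E_{G_0}\varphi_n\Big\}\le0 .$$

## DISCUSSION

Penalties for SLN mixtures were designed to control vanishing scale and divergent skewness. The theorems identify a third irregularity. It occurs arbitrarily close to the true parameters, so neither compactness nor a penalty satisfying Condition 4 removes it. It also dominates the effect of heavy-tailed density ratios. A surplus component gains about $\lambda$ at a kink, but at most $\frac23\lambda$ in the tails.

Compactness of $\Theta$ is a restriction relative to the setting of [3]. Enlarging $\Theta$ can only increase the overfitted maximum, so divergence persists whenever the estimator with $p_0$ components remains consistent. We claim no limit law for unbounded $\Theta$. Coinciding true locations, zero true SLN skewness and divergent $q_n$ are also not covered. Convergence on the $\log\log n$ scale can be slow, and we have not studied finite-sample accuracy.

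## APPENDIX

### Proof of Lemma 1

Let $\tilde f(y;\theta)$ equal $f^+$ for $y\ge\xi_j$ and $f^-$ for $y<\xi_j$. Since its break point is frozen, it is smooth in $\theta$.

Outside $I_0$, the derivatives of $f$ in $(y,\theta)$ up to order four are bounded by $f$ times a polynomial in $|y|$, and $\varpi\le Cf_0^{1/8}$. For small $\varepsilon$ we also have $f(\cdot;\theta)\le Cf_j^{15/16}$ for $\theta\in B_j$. For the SLN kernel this uses that $\alpha$ stays away from zero on $B_j$.

Hence the $\theta$-derivatives of $\tilde f/f_0$ up to order three are bounded in $\|\cdot\|_*$ on $B_j$. Taylor's formula gives the stated expansion for $\tilde f$, without the notch, with a remainder of norm $O(t^2+|t||v|+|v|^3)$.

Next write $f^--f^+=(y-\xi)K(y;\theta)$, where $K$ is smooth and $K(\xi;\theta)=\kappa(\theta)$. For either sign of $t$,

$$f-\tilde f=-\rho_t(y-\xi_j)K(y;\theta).$$

On the support of the notch, $K/f_0-\kappa(\theta_j)/\sqrt{f_0(\xi_j)f_0}$ is uniformly Lipschitz and is $O(|t|+|v|)$. Therefore

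$$\|(f-\tilde f)/f_0-k_j|t|^{3/2}e_{j,t}\|_*\le C|t|(|t|+|v|).$$

The lemma follows from $|t|\le D^{2/3}$ and $|v|\le D^{1/2}$. ∎

### Proof of Lemma 2

(a) Fix a location $\xi$ that occurs in the identity. The entire functions representing the sum just to the right and just to the left of $\xi$ both vanish. Subtract them. The terms located at $\xi$, with $f$ replaced by $\Delta=f^+-f^-$, then sum to zero for all $z$.

If $\xi$ is not a true location, the derivative at $z=0$ gives $\sum u_i\kappa(\vartheta_i)=0$. So these $u_i$ vanish.

If $\xi=\xi_j$, the value at $z=0$ shows that the location coordinate of $b_j$ vanishes. With $\beta$ denoting the true value, there remains

$$\{a+b^\top\nabla_\beta+\operatorname{tr}(S\nabla^2_\beta)\}\Delta(z;\beta)+\sum_iu_i\Delta(z;\beta_i)=0,\qquad\beta_i\ne\beta .\tag{6}$$

We may reparametrize $\beta$ and drop smooth factors of constant sign that depend only on $\beta$. Neither operation changes the form of (6) or the conclusion.

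For the Laplace and asymmetric Laplace kernels, take $\Delta=e^{-\tau_1z}-e^{\tau_2z}$. The functions $z^ke^{cz}$ are linearly independent, so $u_i>0$ would force $\beta_i=\beta$. Hence all $u_i=0$. The terms in $z^2$ make the diagonal of $S$ vanish, so $S=0$. Then $b=0$ and $a=0$.

For the SLN kernel, put $\tau=1/\omega$ and $\eta=\alpha/\omega$, and take $\Delta=\sinh(\tau z)\Phi(\eta z)$. Its odd part in $z$ is $\frac12\sinh(\tau z)$. The odd part of (6) shows that $\tau_i=\tau$ whenever $u_i>0$, that $S_{\tau\tau}=b_\tau=0$, and that $a=-\sum u_i$. Semidefiniteness gives $S_{\tau\eta}=0$.

Divide (6) by $\sinh(\tau z)$ and differentiate in $z$. With $\phi=\Phi'$,

$$\sum_iu_i\eta_i\phi(\eta_iz)+\Big\{-\eta\sum_iu_i+b_\eta(1-\eta^2z^2)-S_{\eta\eta}\eta(3z^2-\eta^2z^4)\Big\}\phi(\eta z)=0 .$$

Gaussian functions of different widths are linearly independent over the polynomials, and $\eta\ne0$. The coefficients of $z^4\phi(\eta z)$ and $z^2\phi(\eta z)$ give $S_{\eta\eta}=b_\eta=0$. The coefficient of $\phi(\eta z)$ is then $-\eta(\sum_iu_i+\sum_{\eta_i=-\eta}u_i)$. So all $u_i$ vanish, and $a=0$.

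(b) Suppose that $\|s_G1_{I_0}\|/N(G)\to0$ along a sequence. Pass to a subsequence on which each component converges, and either stays far or stays in one $B_j$. We may also assume convergence of $a_j/N$ and $b_j/N$, of $w_i|t_i|^{3/2}/N$ and $w_iv_iv_i^\top/N$ for components tending to a true one, and of $w_i/N$ for the others.

Apply Lemma 1 to the components that tend to true ones. On $I_0$,

$$s_G/N=\sum_ic_ie_{j(i),t_i}+h+o(1)\quad\text{in }L^2,$$

where $c_i\ge0$ are constants, $t_i\to0$, and $hf_0$ has the form in (a).

The notches tend weakly to zero, so $h=0$ on $I_0$. Their inner products are nonnegative, so $\sum c_i^2\le\|\sum c_ie_{j(i),t_i}\|^2\to0$, and all $c_i=0$. By (a), the remaining limits of $w_i/N$ and $w_i|v_i|^2/N$ vanish, and then so do those of $a_j/N$ and $b_j/N$. Thus $N/N\to0$, a contradiction. ∎

### Proof of Lemma 3

On the right tail, $f(y;\theta)$ is proportional to $e^{-\tau y}\Phi(\eta(y-\xi))$, with $\eta=0$ for the non-SLN kernels. Fix $\epsilon>0$. We show that, with high probability, the right tail contributes at most $(\frac12+\epsilon)\lambda$ for all $\theta$, and at most $\epsilon\lambda$ when $\eta\ge0$. Reflection reverses the sign of $\eta$. So the two tails together contribute at most $(\frac12+2\epsilon)\lambda$, which proves the lemma.

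**Step 1: reduction.** Take $A\ge A_0$ so large that $P(A,\infty)\le\frac12$ and $(\log f_0)'\le-1/C$ on $[A,\infty)$. By Stirling's formula, the binomial probabilities of the number of observations above $A$ are at most $C$ times the Poisson probabilities with the same mean. We may therefore replace these observations by a Poisson process $\Pi$ with mean measure $\mu=nf_0\,dy$.

Define $y_n>A$ by $nf_0(y_n)=1/\log n$. Then $y_n\le C\log n$ and $\mu(y_n,\infty)\to0$. So it suffices to work on $J_n=[A,y_n]$. For $\psi\ge0$ on $J_n$, put

$$L(\psi)=\Pi\log(1+\psi)-\mu\psi,\qquad\mathcal V(\psi)=\mu\{\psi^2/(1+\psi)\}.$$

Let $\Psi(x)=\log\Phi(x)+\frac12\min(x,0)^2$ and $\Psi_\theta(y)=\Psi(\eta(y-\xi))$. The function $\Psi'$ is continuous. The expansion of Mills' ratio gives, for $x\ne0$,

$$|\Psi'(x)|\le C(1+|x|)^{-1},\qquad|\Psi''(x)|\le C(1+|x|)^{-2}.\tag{7}$$

Thus $\Psi_\theta=O(\lambda)$ on $J_n$. Taking the dominant true component, we get $\log f_0=Q_0+O(\lambda)$ there, for a fixed concave polynomial $Q_0$ of degree at most two. For $\psi=wf(\cdot;\theta)/f_0$ with $w>0$, we can then write

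$$g:=\psi\sqrt{nf_0}=\exp(Q+\Psi_\theta+\chi),\qquad\chi=\tfrac12(Q_0-\log f_0),$$

$$Q(y)=\text{const}-\tau y-\tfrac12\min(\eta,0)^2(y-\xi)^2-\tfrac12Q_0(y).$$

The nonconstant coefficients of $Q$ are uniformly bounded, and $Q$ is convex when $\eta\ge0$. Choose $K$ with $|\Psi_\theta+\chi|\le(K-4)\lambda$ on $J_n$. Call $\psi$ *admissible* if $\max_{J_n}Q\le K\lambda$.

**Step 2: a small net.** Write $\|\cdot\|_{BV}$ for the supremum norm plus total variation, and fix $\delta\in(0,\frac12)$. We construct a deterministic family $\mathcal N$ of nonnegative functions, with $|\mathcal N|\le\lambda^C\sqrt{\log n}$, that has the following property. For each admissible $\psi$ there is $\psi'\in\mathcal N$, supported on a union $J$ of at most two intervals, such that

$$\psi1_J=\psi'(1+r),\qquad\|r\|_{BV}\le\delta,\qquad g\le e(\log n)^{-4}\ \text{ off }J.\tag{8}$$

For $\eta\ge0$, a family of size $\lambda^C$ will suffice.

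If $\max Q\le-K\lambda+1$, take $J$ empty. Otherwise $\{Q\ge-K\lambda\}\cap J_n$ consists of at most two intervals. Cover each by a window $J_n\cap[k\ell,(k+2)\ell]$. Here $k\ge0$ is an integer, and $\ell$ is the least power of two that is at least both the interval's length and $1/\log n$. Let $J$ be the union of the windows.

There are $O(\lambda)$ possible values of $\ell$. If the interval contains an endpoint of $J_n$, there are $O(1)$ choices of $k$. Otherwise $Q$ is strictly concave, so $\eta<0$ and there is only one interval. It is centred at the vertex $y_0$, and $Q$ rises by at least $1$ from its ends to $y_0$. Since $|Q''|y_0=|Q'(0)|\le C$, we have $\ell\ge\sqrt{y_0}/C$. Hence $k\le y_0/\ell\le C\sqrt{\log n}$.

On each window $|Q|\le C\lambda$. If the window and the interval have comparable lengths, this follows from equivalence of norms on quadratics. If not, then $\ell\le2/\log n$, and it follows from $|Q'|\le C\log n$. The restrictions of $Q$ to a given window therefore have a $BV$ net of any fixed precision with $O(\lambda^3)$ elements.

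For $|\eta|\le(\log n)^{-2}$, the function $\Psi_\theta$ is within $o(1)$ of $\Psi(0)$ in $BV$. For larger $|\eta|$ of either sign, (7) shows that $\Psi_\theta$ is $C\lambda$-Lipschitz in $BV$ as a function of $(\log|\eta|,\xi)$. Since $\log|\eta|$ ranges over an interval of length $O(\lambda)$, these functions also have a net of size $O(\lambda^3)$. Combining the windows and the nets, and exponentiating, gives (8).

**Step 3: deviation bounds.** Fix $\gamma\in(0,1)$. For some $c_\gamma>0$,

$$(1+x)^\gamma-1-\gamma x\le-c_\gamma x^2/(1+x),\qquad x\ge0 .$$

Hence $E\exp\{\gamma L(\psi')+c_\gamma\mathcal V(\psi')\}\le1$. With high probability, for all $\psi'\in\mathcal N$,

$$\gamma L(\psi')+c_\gamma\mathcal V(\psi')\le\log(\lambda|\mathcal N|).$$

Put $u=\psi'/(1+\psi')$ and $M_y=(\Pi-\mu)(u1_{[A,y]})$. Since $e^{\pm u}-1\mp u\le u^2$, Doob's inequality for the exponential martingales gives

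$$\Pr\{\sup_y|M_y|>\mu(u^2)+\lambda\}\le2/\log n .$$

Also $\mu(u^2)\le\mathcal V(\psi')$ and $|\mathcal N|=o(\log n)$. So, with high probability, $\sup|M_y|\le\mathcal V(\psi')+\lambda$ throughout $\mathcal N$. Concavity of the logarithm and integration by parts now give

$$L(\psi1_J)\le L(\psi')+(\Pi-\mu)(ru)-\mu\Big(\frac{r\psi'^2}{1+\psi'}\Big)\le L(\psi')+2\delta\mathcal V(\psi')+\delta\lambda .$$

For the part off $J$, use the martingale $M^0_y=(\Pi-\mu)(1_{[A,y]}/\sqrt{nf_0})$. Its variance is $y-A$, so $\sup|M^0_y|=O_P(\sqrt{\log n})$. Since $|(\log g)'|\le C\log n$, (8) gives $\|g1_{J_n\setminus J}\|_{BV}\le C(\log n)^{-2}$. Hence, uniformly,

$$L(\psi1_{J_n\setminus J})\le\int_{J_n\setminus J}g\,dM^0=o_P(1).$$

If $\delta\le c_\gamma/4$, we conclude that with high probability every admissible $\psi$ satisfies

$$L(\psi)\le\gamma^{-1}\log(\lambda|\mathcal N|)+\delta\lambda+1-\tfrac12c_\gamma\mathcal V(\psi').\tag{9}$$

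Taking $\gamma$ close to $1$ and then $\delta$ small gives both required bounds for admissible $\psi$.

**Step 4: large weights.** Suppose $\max Q=K\lambda$. Then $g\ge(\log n)^4/C$ on a subinterval of $J$ of length $1/\log n$. Since $\psi\le g\sqrt{\log n}$,

$$\mathcal V(\psi')\ge C^{-1}\int_J\frac{g^2}{1+\psi}\,dy\ge C^{-1}(\log n)^{5/2}.$$

So (9) gives $L(\psi)<0$. As a function of $w$, $L$ is concave and vanishes at zero. It is therefore negative for all larger $w$. ∎

### Proof of Lemma 4

The Komlós–Major–Tusnády theorem[20] provides Brownian bridges $B_n$ with

$$\sup_y|\sqrt n\{F_n(y)-F_0(y)\}-B_n(F_0(y))|=O_P(n^{-1/2}\log n).$$

Write $B_n(F_0(y))=\mathbb W(1_{(-\infty,y]}-F_0(y))$ for a white noise $\mathbb W$ on $L^2(P)$, and put $X_j(t)=\mathbb We_{j,t}$. Integration by parts and (4) give (5). Approximation by step functions gives $\nu_ng-\mathbb W(g-Pg)=o_P(1)$ for each fixed $g\in L^2(P)$. Independence and stationarity follow from disjointness of supports and (3).

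The covariance satisfies $\varrho(x)=1-\frac38x^2+o(x^2)$, and it decreases exponentially in $|x|$. We use two classical facts about such a process[21, Chapters 7–8].

- The mean number of upcrossings of level $u$ per unit time is $\frac{\sqrt3}{4\pi}e^{-u^2/2}$.
- If $h,u\to\infty$ and $h\frac{\sqrt3}{4\pi}e^{-u^2/2}\to\tau$, then $\Pr(\max_{[0,h]}X\le u)\to e^{-\tau}$.

The first fact implies

$$\Pr\Big(\max_{[0,h]}X>u\Big)\le(1+h)e^{-u^2/2},\qquad u\ge0.\tag{10}$$

This proves (a), with a union bound over unit intervals for the last assertion. It also proves the claim about gaps, because their number and total length are $o(\log n)$.

Within one block, consider $X(x)+X(x')$ for $|x-x'|\ge1$. Its variance is at most $2\{1+\varrho(1)\}<4$. By (10), its expected supremum is $O(\sqrt{\log\lambda})$. Gaussian concentration bounds the probability of two such high points by

$$\exp\Big\{-\frac{2\lambda}{1+\varrho(1)}+o(\lambda)\Big\}=o(1/\log n).$$

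A union bound over the blocks completes (b).

For (c), consider a block $[x_1,x_2]$. Delete from its notches the part within distance $e^{-x_2-\lambda^2}$ of $\xi_j$. Since $\rho_t$ is affine there, the change in $X$ over the block is at most $Ce^{-\lambda^2/2}(|N_1|+|N_2|)$ for two standard normal variables $N_1,N_2$. So all marks change by $o_P(1)$, uniformly.

The modified blocks use disjoint parts of $\mathbb W$. Their marks $\tilde\zeta_{\mathcal B}$ are therefore independent, and they are identically distributed by scaling. The second classical fact, with $u^2=2\lambda+2z$ and $h=T-2\lambda^2$, together with the claim about gaps, gives

$$\Pr\Big(\max_{\mathcal B}\tilde\zeta_{\mathcal B}\le z\Big)\to\exp\{-e^{-z}/(4\sqrt3\,\pi)\}.$$

Hence the number of blocks times $\Pr(\tilde\zeta_{\mathcal B}>z)$ tends to $e^{-z}/(4\sqrt3\,\pi)$. The blocks are equally spaced, so the Poisson limit follows.

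Finally, all marks depend only on $\mathbb W$ within distance $e^{-\lambda^2}$ of the true locations. Removing this shrinking set changes $\mathbb W(g-Pg)$ by $o_P(1)$. This proves the asymptotic independence. ∎

### Proof of Theorem 1

Write $\Delta_n(G)=l_n(G)-l_n(G_0)$, $s=s_G$, $N=N(G)$ and $M=\sqrt nN$. For a near component in $B_j$, put

$$e_i=e_{j,t_i},\qquad X_i=X_j(t_i),\qquad x_i=-\log|t_i|,$$

$$c_i=\sqrt n\,k_jw_i|t_i|^{3/2}=k_jw_ie^{-3(x_i-T)/2}.$$

Terms with $t_i=0$ are omitted. We have $\sum c_i\le CM$, and Jensen's inequality gives $\sum w_i|t_i|\le N^{2/3}$. Thus (5) yields

$$\sum_ic_i|\nu_ne_i-X_i|\le O_P(1)\Big(\sum_ic_i|t_i|^{1/2}+N^{2/3}\log n\Big).\tag{11}$$

All error terms below are uniform over the sets of $G$ considered. Step 1 applies to every $p\ge1$, and Steps 2–5 also allow $m=0$.

**Step 1: a global bound.** For $b\ge0$ and $1+a+b>0$,

$$\log(1+a+b)\le a+\tfrac52a^2+\tfrac54\log(1+\tfrac45b).\tag{12}$$

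Indeed, put $u=b/(1+b)$. Concavity bounds the left side by $\log(1+b)+a+|a|u$, and $|a|u\le\frac52a^2+\frac1{10}u^2$. Moreover,

$$\tfrac54\log(1+\tfrac45b)-\log(1+b)\ge\tfrac15\int_0^b\frac{x\,dx}{(1+x)^3}=\tfrac1{10}u^2 .$$

Let $I=[-A,A]\supset I_0$. For the $k$ far components put $\psi_i=w_if(\cdot;\vartheta_i)/f_0$, and let

$$s_1=s-\sum\psi_i,\qquad\bar s=s_1+1_I\sum\psi_i .$$

Apply (12) outside $I$ with $a=s_1$ and $b=\sum\psi_i$. Since $Ps=0$ and $\log(1+x)$ is subadditive for $x\ge0$,

$$\Delta_n(G)\le\sqrt n\,\nu_n\bar s+nP_n[\{\log(1+s)-s\}1_I]+\tfrac52nP_n(s_1^21_{I^c})+\tfrac54k\Lambda_n(A).\tag{13}$$

By Lemma 1 and (4),

$$\sqrt n\,\bar s=\sum_ic_ie_i+h,\qquad\|h\|_*\le C_AM,\qquad\|\bar s\|_*\le C_AN^{2/3}.\tag{14}$$

Hence (2) and (11) give, for $I'=I_0$ or $I'=I$,

$$\sqrt n\,\nu_n\bar s=\sum_ic_iX_i+O_P(1+M),\qquad nP_n(s^21_{I'})=n\|s1_{I'}\|^2+O_P(n^{-1/6}M^{4/3}).\tag{15}$$

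Outside $I_0$ there are no notches, so $|s_1|\le CN/\varpi$ there, with $C$ independent of $A$. Since $P\varpi^{-2}<\infty$, the third term of (13) is at most $\{\delta_A+o_P(1)\}M^2$, where $\delta_A\to0$ as $A\to\infty$.

On $I_0$ the function $s$ is bounded, so $\log(1+s)-s\le-s^2/C$. Elsewhere this difference is nonpositive. By (15) and Lemma 2(b), the second term of (13) is at most $-M^2/C+o_P(1+M^2)$, again with $C$ independent of $A$.

Lemma 4(a) gives $\sum c_iX_i\le CM\sqrt\lambda+O_P(1)$ with high probability. Choose $A$ large and apply Lemma 3. With high probability,

$$\Delta_n(G)\le C\lambda-nN(G)^2/C\qquad\text{for all }G\in\Gamma_p.\tag{16}$$

**Step 2: where the surplus components lie.** Call a near component *middle* if $x_i$ is in the middle zone. Let $\mathcal R_n$ be the set of $G\in\Gamma_p$ with $M\le\lambda$ that consist of:

- one *principal* component in each $B_j$, of weight at least $\pi_j/(2p)$;
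- $m$ middle components, each with $c_i\ge1$.

We claim that, with high probability, every $G$ with $\Delta_n(G)\ge m\lambda-\sqrt\lambda$ lies in $\mathcal R_n$.

For such $G$, (16) gives $M^2\le C_1\lambda$. Thus $a_j\to0$, and we can choose a principal component in each $B_j$. A middle component has

$$w_i\le N|t_i|^{-3/2}\le\lambda e^{-3\lambda^2/2},\tag{17}$$

so it is not principal. If there are $k'$ middle components, then $k'+k\le m$.

Now use (13) with $A$ so large that $\delta_AC_1<1/12$. By Lemma 4(a), near components outside the middle zone contribute $O_P(\sqrt{\lambda\log\lambda})$ to $\sum c_iX_i$. On $I$ we have $s\to0$ uniformly, so $\log(1+s)-s=-\{\frac12+o(1)\}s^2$.

Inner products of notches are nonnegative. By (4), a middle notch has inner product $O(Me^{-\lambda^2/2})$ with the function $h$ in (14). Therefore $n\|s1_I\|^2\ge\sum_{\rm middle}c_i^2-o(1)$, and

$$\Delta_n(G)\le\sum_{\rm middle}(c_iX_i-\tfrac12c_i^2)+\tfrac56k\lambda+\tfrac1{12}\lambda+o_P(\lambda).$$

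Each summand is at most $\frac12X_i^2\le\lambda+O_P(1)$. If $k'<m$, the right side is at most $(m-\frac1{12})\lambda+o_P(\lambda)$, a contradiction. Hence $k'=m$ and $k=0$. Each summand must then exceed $\lambda/2$, which forces $c_i\ge1$. This proves the claim.

**Step 3: expansion on $\mathcal R_n$.** For a middle component, the bounds $c_i\ge1$ and $w_i|v_i|^2\le N$ give

$$|v_i|^2\le C\lambda|t_i|^{3/2}\le C\lambda e^{-3\lambda^2/2}.$$

We also have $w_i|t_i|\le\lambda n^{-1/3}e^{-\lambda^2/2}$ and $(w_i|v_i|)^2\le w_i\lambda n^{-1/2}$. By the definition of $b_j$ and (17), the displacement $(t,v)$ of a principal component satisfies

$$|t|\le C\lambda n^{-1/3}e^{-\lambda^2/2},\qquad\sqrt n\,D(t,v)=O(e^{-\lambda^2/C}).\tag{18}$$

Lemma 1 now gives

$$\sqrt n\,s=\sum_{\rm middle}c_ie_i+g+r,\qquad g=\ell+g_S,\qquad\|r\|=O(e^{-\lambda^2/C}).\tag{19}$$

Here $\ell\in\mathcal L$ has coefficients $\sqrt n(a_j,b_j)$. The matrix $S_j=\frac12\sqrt n\sum w_iv_iv_i^\top$ is summed over the $m_j$ middle components in $B_j$.

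The remainder satisfies $\nu_nr=o_P(1)$. For the notches of principal components, this follows from (11), (18) and Lemma 4(a) with $x_0=T+\lambda^2/4$. The rest of $r$ tends to zero in $\|\cdot\|_*$, so (2) applies.

There are no far components, so $\|s\|_*\le CN^{2/3}$. By (2),

$$\max_k|s(Y_k)|=O_P(n^{-1/5}),\qquad nP_ns^2=n\|s\|^2+o_P(1)=O_P(\lambda^2).$$

Taylor expansion of the logarithm gives $\Delta_n=\sqrt n\,\nu_ns-\frac n2\|s\|^2+o_P(1)$. Insert (19), and use (4) and (11). With sums over the middle components,

$$\Delta_n(G)=\frac12\sum_i\{X_i^2-(c_i-X_i)^2\}-\sum_{i<i'}c_ic_{i'}\langle e_i,e_{i'}\rangle+\nu_ng-\frac12\|g\|^2+o_P(1).\tag{20}$$

By Condition 4, the penalty equals $\sum_j(1+m_j)q(\theta_j)+o_P(1)$ on $\mathcal R_n$.

For given $\mathbf m$, the maximum of $\nu_ng-\frac12\|g\|^2$ over $\ell\in\mathcal L$ and $S_j\succeq0$ of rank at most $m_j$ is $K_n+V_n(\mathbf m)$. Here

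$$K_n=\sup_{\ell\in\mathcal L}\{\nu_n\ell-\tfrac12\|\ell\|^2\},$$

and $V_n$ is $V$ with $\nu_n$ in place of $Z$. By Lemma 2(a) and compactness of the unit sphere, $\|\ell+g_S\|$ is bounded below by a multiple of the norm of its coefficients. So the maximum is $O_P(1)$, and it is attained at coefficients of size $O_P(1)$.

Let $j(\mathcal B)$ be the index of the true location to which a block belongs. Define

$$\Xi_n=\max\Big[\sum_{i=1}^m\{\zeta_{\mathcal B_i}+q(\theta_{j(\mathcal B_i)})\}+V_n(\mathbf m)\Big].\tag{21}$$

The maximum is over sets of $m$ distinct blocks, and $m_j$ counts those with $j(\mathcal B_i)=j$. We shall prove

$$\sup_{\Gamma_p}pl_n=l_n(G_0)+\sum_jq(\theta_j)+K_n+m\lambda+\Xi_n+o_P(1).\tag{22}$$

**Step 4: lower bound in (22).** Take blocks attaining (21). Their marks are $O_P(1)$ by Lemma 4(c). Choose $t_i$ to maximize $X$ in the $i$th block, and choose $w_i$ so that $c_i=X_i$.

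Take the maximizing $\ell$ and $S$. Write $S_j=\sum z_iz_i^\top$ with $m_j$ terms, and set $v_i=z_i\{2/(\sqrt n\,w_i)\}^{1/2}$. Then $w_i$, $t_i$ and $v_i$ tend to zero in probability. Choose the weights and parameters of the principal components so that $\sqrt n(a_j,b_j)$ are the coefficients of $\ell$.

The calculation leading to (18) shows that $M=O_P(\sqrt\lambda)$. So this $G$ lies in $\mathcal R_n$ with high probability. Notches from different blocks have inner product $O(e^{-\lambda^2/2})$. Now (20) gives the lower bound.

**Step 5: upper bound in (22).** Let $\hat G$ maximize $pl_n$ up to $o_P(1)$. Step 4 and Condition 4 give $\Delta_n(\hat G)\ge m\lambda-O_P(1)$. By Step 2, $\hat G\in\mathcal R_n$ with high probability.

In (20), each $\frac12X_i^2$ is at most $\lambda+O_P(1)$, and $\nu_ng-\frac12\|g\|^2\le O_P(1)$. The other explicit terms are nonpositive. Consequently,

$$X_i^2=2\lambda+O_P(1),\qquad c_i=X_i+O_P(1),\qquad\langle e_i,e_{i'}\rangle=O_P(1/\lambda)\quad(i\ne i').\tag{23}$$

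In particular $X_i>0$ with high probability. By Lemma 4(b), no $x_i$ lies in a gap. Two points in one block would be at distance less than $1$, so their notches would have inner product at least $\varrho(1)$. This contradicts (23). The middle components therefore occupy distinct blocks, and (20) gives the upper bound.

**Step 6: the limit.** Subtracting (22) for $m=0$ gives $R_n(p)-m\lambda=\Xi_n+o_P(1)$. With the supremum taken over the permitted $S$,

$$V_n(\mathbf m)=\tfrac12\sup\{(\nu_ng_S^\perp)_+^2:\|g_S^\perp\|\le1\}.$$

This is a continuous function of finitely many variables $\nu_ng$ with $Pg=0$. At each true location, the marks from the two sides merge to a process with limiting intensity $(2\sqrt3\,\pi)^{-1}e^{-z}dz$. Lemma 4(c), the central limit theorem and the continuous mapping theorem finish the proof. ∎

### Proof of Theorem 2

We have $\hat G\in\mathcal R_n$ with high probability, so Step 3 gives the convergence of its components. By (23), $c_i=\{1+o_P(1)\}\sqrt{2\lambda}$. This is the formula for the weights.

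By (20) and (22), the blocks occupied by $\hat G$ attain (21) up to $o_P(1)$. The two largest values in (21) depend only on $V_n$ and the top $m+1$ marks at each true location. In the limit these marks have a joint density and are independent of $V$. So the two largest values differ almost surely in the limit. Hence $\hat G$ occupies exactly the maximizing blocks with high probability.

This selection depends on the marks and on $V_n$, but not on the positions. In the limiting Poisson processes, the positions are independent uniform variables, independent of the marks and of $V$. Since $U_{ni}=x_i/T$ and $\lambda^3/T\to0$, the limit of $(U_{ni})$ follows.

The distance to the set of true locations is a 1-Lipschitz function. Hence $W_n\ge\sum_{\rm middle}w_i|t_i|$. For an upper bound, move every component to its true location and then correct the weights. By the definitions of $a_j$ and $b_j$, this costs at most $C(N+\sum_{\rm middle}w_i|t_i|)$.

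Finally, $N=O_P(\sqrt{\lambda/n})$, while $w_i|t_i|$ has exact order $\sqrt\lambda\,n^{-1/2+U_{ni}/6}$. Taking logarithms gives the last assertion. ∎

### Proof of Theorem 3

If $p<p_0$, some $B_j$ is empty, so $N(G)\ge\min_j\pi_j$. By (16), such an order loses a positive multiple of $n$ in log-likelihood. Since $d_n=o(n)$, the probability of selecting it tends to zero.

For $p\ge p_0$, Theorem 1 shows that the criterion at $p$ exceeds its value at $p_0$ by

$$(p-p_0)(\lambda-d_n)+O_P(1).$$

This proves the assertions for $d_n-\lambda\to\pm\infty$.

If $d_n-\lambda$ does not tend to $+\infty$, it is bounded above along a subsequence. The limit in Theorem 1 for $m=1$ is unbounded above. So $\Pr\{R_n(p_0+1)>d_n\}$ stays away from zero along that subsequence, and $\hat p$ is inconsistent. ∎

### Proof of Theorem 4

Let $m=p-p_0$. Choose $\sigma>0$ with $4c/m<\sigma^2<2$, and put $u=\sigma\sqrt\lambda$. From the blocks to the right of $\xi_1$, form $m$ disjoint groups of $K\asymp\lambda^{-3}\log n$ blocks each.

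Pick one block from each group, and let $x_i$ be its left endpoint. As in Step 4, construct $G\in\mathcal R_n$ with $c_i=u$, $v_i=0$ and $\ell=0$. This gives $K^m$ deterministic alternatives.

We first check that they lie in $\mathcal A_n(c)$ for large $n$. Suppose that $nH^2(G,G')\le c\lambda$ for some $G'\in\Gamma_{p_0}$. All mixture densities are bounded above and away from zero on $I_0$, so Lemma 2(b) gives $nN(G')^2\le C\lambda$. Thus (19), with no middle components, applies to $G'$.

Both $s_G$ and $s_{G'}$ tend to zero uniformly on $I_0$. By (3), (4) and (19),

$$4nH^2(G,G')\ge\{1-o(1)\}\,n\|(s_G-s_{G'})1_{I_0}\|^2\ge\{1-o(1)\}\,m\sigma^2\lambda .$$

This contradicts the choice of $\sigma$.

Now average the likelihood ratios of these alternatives against $G_0$. Use (20) and the independent modified blocks from the proof of Lemma 4. Under $G_0$, the average equals

$$\{1+o_P(1)\}\prod_{i=1}^m\Big(\frac1K\sum_{k=1}^Ke^{uZ_{ik}-u^2/2}\Big),$$

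where the $Z_{ik}$ are independent standard normal variables.

Choose $r\in(1,2]$ with $r\sigma^2<2$. The von Bahr–Esseen inequality[22] states that $E|\sum A_k|^r\le2\sum E|A_k|^r$ for independent centred variables $A_k$. It bounds the $r$th absolute central moment of each factor by

$$CK^{1-r}e^{r(r-1)u^2/2}\to0 .$$

The averaged likelihood ratio therefore tends to $1$ in probability. It is nonnegative with mean one, so it also converges in $L^1$. Hence the average power of any test over these alternatives is $E_{G_0}\varphi_n+o(1)$, which proves the theorem. ∎
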